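# The Upper Safeguard of the Spectral Gradient Algorithm for Matrix $\ell_{2,1}$-Norm Minimization Is Superfluous, and the Lower One Is Needed in General

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Wang and Liu proved that their nonmonotone spectral gradient algorithm for $\ell_{2,1}$-regularized problems has a stationary limit point when the spectral coefficient is clipped between two positive constants. We determine which of these two safeguards is needed. Firstly, for every continuously differentiable loss that is bounded below, the lower safeguard alone makes all limit points stationary and gives an explicit iteration bound. Secondly, with unit initial trial step and a simple rule for clearing the line search memory, a stationary limit point exists without either safeguard for two classes of losses that are bounded below: convex real-analytic losses, and losses with locally Lipschitz gradient that satisfy a curvature condition. For convex members of the second class, including least squares and logistic losses, the best objective value converges at rate $O(1/k)$. Finally, we show that without the lower safeguard the iterates can converge to a nonoptimal point of a convex problem with Lipschitz gradient, even under a monotone line search.

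## 1 Introduction

Related learning tasks often depend on a common small set of features. When the parameters of $t$ tasks form the columns of a matrix, such a set can be selected by penalizing the sum $\|X\|_{2,1}$ of the Euclidean norms of the rows [1]. This leads to
$$\min_{X\in\mathbb R^{n\times t}}\ \Phi(X):=F(X)+\mu\|X\|_{2,1}.\tag{1}$$
Throughout, $\mu>0$, and the loss $F$ is continuously differentiable and bounded below.

The algorithm NSGL21 of Xiao, Wang and Liu [2] computes a proximal gradient direction $D_k$ with the Barzilai–Borwein coefficient [3], and searches along it with the nonmonotone rule of [4]. Their main theorem gives $\liminf\|D_k\|=0$, provided that a level set of $F$ is bounded and the coefficient is clipped to an interval $[\Lambda_{(\min)},\Lambda_{(\max)}]\subset(0,\infty)$.

For strictly convex quadratics without a regularizer, no clipping is required [5]. For general losses, two-sided safeguards are standard [6–8]. They remain in the recent theory of proximal gradient methods, which backtracks on the coefficient and allows nonconvex regularizers. This includes the stationarity theorems of Kanzow and Mehlitz [9] and the Kurdyka–Łojasiewicz analysis of Jia and Wang [10]. The closest attempt to relax the safeguards that we know is due to Mannel [11]. For smooth problems and monotone searches, he clips to an interval that widens as the gradient tends to zero. Other approaches cap the length of the step [12] or modify it adaptively [13].

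Our first contribution is to remove the upper safeguard altogether. If $\Lambda_{(\min)}>0$, then $D_k\to0$ and every limit point is stationary, with no convexity, Lipschitz or level set assumption (Theorem 1). The coefficients can now be unbounded, since the gradient is only continuous. The key observation is that, away from stationary points, each very short step is followed by one at least twice as long.

The second contribution is to remove both safeguards, for unit initial trial step. We assume that $F$ is convex and real-analytic, or that it has a locally Lipschitz gradient and positive curvature along steep directions. A stationary limit point then exists if the memory is cleared whenever a long direction is rejected, and for any memory rule if $F$ is also strictly convex (Theorem 2). Under convexity, the curvature condition and the clearing rule, Theorem 3 gives an $O(1/k)$ bound for the best value.

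The third contribution is a pair of convex counterexamples. They show that the lower safeguard cannot be omitted from Theorem 1, and that neither the curvature condition nor the clearing rule can be omitted from Theorem 3.

Section 2 describes the algorithm and its basic properties. Section 3 proves the convergence theorems, Section 4 constructs the counterexamples, and Section 5 concludes.

## 2 Algorithm

### 2.1 Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the Frobenius norm, so that $\|X\|\le\|X\|_{2,1}$. Let $g=\mu\|\cdot\|_{2,1}$. Because $F$ is bounded below, the set $\Omega=\{X:\Phi(X)\le\Phi(X_0)\}$ is compact. Put $\Phi^*=\min\Phi$ and $B=\max_{X\in\Omega}\|X\|_{2,1}$.

For $\Lambda>0$, let $D(X,\Lambda)$ be the minimizer of
$$Q_{X,\Lambda}(D)=\langle\nabla F(X),D\rangle+\frac\Lambda2\|D\|^2+g(X+D)-g(X).$$
Thus $X+D(X,\Lambda)$ is obtained by soft-thresholding the rows of $X-\nabla F(X)/\Lambda$ at level $\mu/\Lambda$. We measure stationarity by
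$$r(X)=\|D(X,1)\|.$$
This function is continuous, and it vanishes exactly when $-\nabla F(X)\in\partial g(X)$.

### 2.2 Algorithm

Fix $0\le\Lambda_{(\min)}\le\Lambda_0\le\Lambda_{(\max)}\le\infty$ with $0<\Lambda_0<\infty$. Let $S_k=X_{k+1}-X_k$ and $Y_k=\nabla F(X_{k+1})-\nabla F(X_k)$. For $k\ge1$ define
$$\lambda_k=\frac{\langle S_{k-1},Y_{k-1}\rangle}{\|S_{k-1}\|^2},\qquad \Lambda_k=\min\{\Lambda_{(\max)},\max\{\lambda_k,\Lambda_{(\min)}\}\}.\tag{2}$$
If this gives zero, which requires $\Lambda_{(\min)}=0$, then $\Lambda_k$ may be any number in $(0,\Lambda_0]$.

**Algorithm 1 (NSGL21 [2], with optional safeguards)**

**Step 0.** Take $X_0$, $\tilde\alpha>0$, $\rho,\delta\in(0,1)$ and an integer $\tilde m\ge0$. Put $k=0$.

**Step 1.** Form $D_k=D(X_k,\Lambda_k)$, and terminate if $D_k=0$. Let
$$\Delta_k=\langle\nabla F(X_k),D_k\rangle+g(X_k+D_k)-g(X_k).$$

**Step 2.** Select $0\le m(k)\le\min\{m(k-1)+1,\tilde m\}$, where $m(0)=0$. Let $R_k=\max_{0\le j\le m(k)}\Phi(X_{k-j})$.

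**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\tilde\alpha,\tilde\alpha\rho,\tilde\alpha\rho^2,\dots\}$ with
$$\Phi(X_k+\alpha D_k)\le R_k+\delta\alpha\Delta_k.\tag{3}$$

**Step 4.** Put $X_{k+1}=X_k+\alpha_kD_k$, obtain $\Lambda_{k+1}$ from Eq (2), increase $k$ and return to Step 1.

We call the algorithm *unsafeguarded* if $\Lambda_{(\min)}=0$ and $\Lambda_{(\max)}=\infty$. Termination occurs only at a stationary point, so we consider infinite runs. We use the abbreviations
$$s_k=\|S_k\|,\quad U_k=\frac{D_k}{\|D_k\|},\quad \sigma_k=\frac{-\Delta_k}{\|D_k\|},\quad p_k=-\alpha_k\Delta_k=\sigma_ks_k,\quad e_k=\Phi(X_k)-\Phi^*,$$
$$E_k(s)=F(X_k+sU_k)-F(X_k)-s\langle\nabla F(X_k),U_k\rangle.$$
The next two lemmas collect standard arguments; see [14] and [4], respectively.

**Lemma 1.** (a) We have $\sigma_k\ge\Lambda_k\|D_k\|$.

(b) For all $X$ and $\Lambda>0$, $\ \min\{1,\Lambda\}\|D(X,\Lambda)\|\le r(X)\le\max\{1,\Lambda\}\|D(X,\Lambda)\|$.

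(c) Step 3 is well defined. If $\alpha_k<\tilde\alpha$ and $\alpha_k\le\rho$, then
$$E_k(s_k/\rho)>(1-\delta)\sigma_ks_k/\rho.\tag{4}$$

**Proof.** The matrix $D=D(X,\Lambda)$ satisfies
$$-\nabla F(X)-\Lambda D\in\partial g(X+D).\tag{5}$$
The subgradient inequality, evaluated at $X$, gives (a). With $D'=D(X,1)$, monotonicity of $\partial g$ gives $\langle\Lambda D-D',D-D'\rangle\le0$. By the Cauchy–Schwarz inequality, $(\Lambda\|D\|-\|D'\|)(\|D\|-\|D'\|)\le0$, which is (b).

For $0<\alpha\le1$, convexity of $g$ yields
$$\Phi(X_k+\alpha D_k)\le\Phi(X_k)+\alpha\Delta_k+E_k(\alpha\|D_k\|).\tag{6}$$
Since $E_k(s)=o(s)$ and $R_k\ge\Phi(X_k)$, all small $\alpha$ satisfy Eq (3). Applying Eq (6) to the rejected value $\alpha_k/\rho$ gives Eq (4). ♯

Let $l(k)\in[k-m(k),k]$ be an index with $\Phi(X_{l(k)})=R_k$. Every index can be written as
$$k=l(k+\tilde m+1)-j\quad\text{for some }1\le j\le\tilde m+1.\tag{7}$$

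**Lemma 2.** (a) The sequence $R_k$ is nonincreasing, all $X_k$ lie in $\Omega$, and $p_{l(k)-1}\to0$.

(b) If $\Lambda_{(\min)}>0$, then $s_k\to0$.

(c) Let $\pi>0$ and $v\in[-\infty,\infty)$. Suppose that $\Phi(X_{j+1})\le\max\{v,R_j-\delta\pi\}$ holds for $j=k$, and that each $j\in(k,k+\tilde m]$ satisfies either this inequality or $\Phi(X_{j+1})\le\Phi(X_j)$. Then $R_{k+\tilde m+1}\le\max\{v,R_k-\delta\pi\}$.

**Proof.** From $m(k+1)\le m(k)+1$ and Eq (3) we get $R_{k+1}\le R_k$. Hence $X_k\in\Omega$, and $R_k$ has a finite limit $R_\infty$. Moreover, $\delta p_{l(k)-1}\le R_{l(k)-1}-R_k\to0$.

For (b), suppose that $\Phi(X_{l(k)-j+1})\to R_\infty$, as is true for $j=1$. Then Eq (3) gives $p_{l(k)-j}\to0$. Since $p_i\ge\Lambda_{(\min)}s_i^2/\tilde\alpha$, we get $s_{l(k)-j}\to0$. Uniform continuity on $\Omega$ now gives $\Phi(X_{l(k)-j})\to R_\infty$. Induction on $j$ and Eq (7) prove (b).

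In (c), induction shows that $\Phi(X_{k+1}),\dots,\Phi(X_{k+\tilde m+1})$ all obey the stated bound. ♯

## 3 Convergence analysis

The ball $\mathcal B=\{X:\|X\|\le3B/\rho\}$ contains all segments $[X_k,X_k+S_k/\rho]$. Define
$$\omega(s)=\max\{\|\nabla F(X)-\nabla F(X')\|:\ X,X'\in\mathcal B,\ \|X-X'\|\le s\}.$$
This function is nondecreasing and tends to zero with $s$. It is subadditive because $\mathcal B$ is convex, so $\omega(s)/s\le2\omega(\tau)/\tau$ for $s\ge\tau>0$. By Eq (2),
$$\Lambda_k\le\max\{\Lambda_0,\ \omega(s_{k-1})/s_{k-1}\}\qquad(k\ge1).\tag{8}$$

### 3.1 Removing the upper safeguard

In this subsection $\Lambda_{(\min)}>0$. Set
$$a=\min\{1,\Lambda_{(\min)}\},\qquad\underline\alpha=\min\{\tilde\alpha,\rho\},\qquad c=a\min\{1-\delta,\underline\alpha/2\}.$$
For each $\epsilon>0$ there is $\tau>0$ with
$$\max\{\omega(\tau/\rho),\ \Lambda_0\tau\}\le c\epsilon.\tag{9}$$

**Lemma 3.** Let Eq (9) hold. If $r(X_k)\ge\epsilon$, then $\sigma_k\ge a\epsilon$ and
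$$s_k\ge\min\{\tau,2s_{k-1}\},\qquad\text{where }s_{-1}=\infty.$$

**Proof.** Lemma 1 gives $\sigma_k\ge\Lambda_k\|D_k\|\ge a\epsilon$. If $\alpha_k<\underline\alpha$, then Eq (4) and $E_k(s_k/\rho)\le(s_k/\rho)\,\omega(s_k/\rho)$ imply
$$\omega(s_k/\rho)>(1-\delta)a\epsilon\ge\omega(\tau/\rho).$$
Thus $s_k>\tau$.

If $\alpha_k\ge\underline\alpha$, then $\Lambda_ks_k\ge2c\epsilon$. By Eq (8), one of three cases occurs.

- If $\Lambda_k\le\Lambda_0$, then $s_k\ge2\tau$.
- If $\Lambda_k>\Lambda_0$ and $s_{k-1}\le\tau$, then $\Lambda_k\le c\epsilon/s_{k-1}$, so $s_k\ge2s_{k-1}$.
- If $\Lambda_k>\Lambda_0$ and $s_{k-1}>\tau$, then $\Lambda_k\le2c\epsilon/\tau$, so $s_k\ge\tau$. ♯

**Theorem 1.** Let $F$ be continuously differentiable and bounded below, and let $0<\Lambda_{(\min)}\le\Lambda_{(\max)}\le\infty$. Then
$$\lim_{k\to\infty}r(X_k)=\lim_{k\to\infty}\|D_k\|=0,$$
and every limit point of the bounded sequence $\{X_k\}$ is stationary. If $\epsilon,\tau>0$ satisfy Eq (9), then $r(X_k)<\epsilon$ for some
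$$k\le(\tilde m+1)\Big(1+\frac{e_0}{\delta a\epsilon\tau}\Big).\tag{10}$$

**Proof.** Suppose that $r(X_k)\ge2\epsilon$ infinitely often, and choose $\tau$ by Eq (9). By Lemma 2(b), every sufficiently large such $k$ has $s_i<\tau$ for all $i\ge k$. Let $j>k$ be the first index with $r(X_j)<\epsilon$. Lemma 3 gives $s_i\ge2s_{i-1}$ for $k<i<j$. Since $s_k>0$, the index $j$ is finite, and
$$\|X_j-X_k\|\le\sum_{i=k}^{j-1}s_i\le2s_{j-1}.$$
The right side tends to zero as $k\to\infty$, whereas $r(X_k)-r(X_j)>\epsilon$. This contradicts uniform continuity of $r$ on $\Omega$. Hence $r(X_k)\to0$, and $\|D_k\|\le r(X_k)/a\to0$.

Now suppose that $r(X_k)\ge\epsilon$ for all $k<q(\tilde m+1)$, where $q$ is an integer. By Lemma 3 and induction, these iterations have $s_k\ge\tau$ and $p_k\ge a\epsilon\tau$. Lemma 2(c) gives $q\delta a\epsilon\tau\le e_0$, and Eq (10) follows. ♯

**Remark 1.** If $\nabla F$ is locally Hölder continuous with exponent $\nu\in(0,1]$, then Eq (10) is $O(\epsilon^{-1-1/\nu})$ as $\epsilon\to0$, with a constant independent of $\Lambda_{(\max)}$. Also, the form of $g$ has not been used. Whenever $\Omega$ is compact, the proof applies to any finite convex regularizer, including $g=0$.

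### 3.2 Removing both safeguards

In this subsection the algorithm is unsafeguarded, $\tilde\alpha=1$, and $\nabla F$ is locally Lipschitz. Let $L\ge\Lambda_0$ be a Lipschitz constant of $\nabla F$ on $\mathcal B$, and put $\theta=\rho(1-\delta)$. Then $\Lambda_k\le L$ and $\Lambda_{k+1}\ge\lambda_{k+1}$ for all $k$. Combining Eq (4) with $E_k(s_k/\rho)\le Ls_k^2/(2\rho^2)$ gives
$$p_k\ge\theta\sigma_k^2/L\qquad\text{if }\alpha_k<1.\tag{11}$$

Call $D_k$ *long* if $\|D_k\|_{2,1}>4\|X_k\|_{2,1}$. For such a direction, $\Delta_k<0$ implies
$$\langle\nabla F(X_k),D_k\rangle\le-\mu\big(\|D_k\|_{2,1}-2\|X_k\|_{2,1}\big)\le-\frac\mu2\|D_k\|.\tag{12}$$
So the regularizer forces the loss to fall steeply along every long direction. We will use the following two conditions.

**Assumption 1 (clearing rule).** We have $m(k)=0$ whenever $D_k$ is long and $\alpha_k<1$.

To enforce this, clear the memory when a long direction fails Eq (3) at $\alpha=1$, and then backtrack. The result is still a run of Algorithm 1. The idea of reverting to a monotone search after a rejected first trial is due to Dai [15].

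**Assumption 2 (curvature along steep directions).** There is $\lambda_*>0$ such that
$$\langle\nabla F(X+S)-\nabla F(X),S\rangle\ge\lambda_*\|S\|^2$$
whenever $X,X+S\in\Omega$ and $\langle\nabla F(X),S\rangle\le-\frac\mu2\|S\|$.

**Remark 2.** Assumption 2 holds if on every bounded set there is $\kappa>0$ with
$$\langle\nabla F(X+S)-\nabla F(X),S\rangle\ge\kappa\langle\nabla F(X),S\rangle^2.\tag{13}$$
This property, a form of local exp-concavity, is preserved by sums and affine substitutions. It holds for every $C^1$ function that is strongly convex on bounded sets. It also holds for $\frac12u_+^2$. Indeed, the only nontrivial case is a step from $u>0$ to $v<0$, where Eq (13) reads $u(u-v)\ge\kappa u^2(u-v)^2$. Thus least squares, logistic and squared hinge losses satisfy Assumption 2 for arbitrary data matrices.

**Lemma 4.** Suppose that Assumption 1 holds or that $F$ is strictly convex. If $\liminf r(X_k)>0$, then $\alpha_k\to0$, $\Lambda_k\to0$ and $\|D_k\|\to\infty$.

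**Proof.** No iterate is stationary, so $\inf r(X_k)>0$. By $\Lambda_k\le L$, Eq (5) and Lemma 1(b), there is $c_0>0$ with
$$-\Delta_k\ge-\min Q_{X_k,\Lambda_k}\ge-\min Q_{X_k,L}\ge\frac L2\|D(X_k,L)\|^2\ge c_0.$$
Hence, whenever $p_k<c_0$, Eq (11) and Lemma 1(a) give
$$\alpha_k\le p_k/c_0<1,\qquad\sigma_k^2\le Lp_k/\theta,\qquad\|D_k\|\ge c_0/\sigma_k,\qquad\Lambda_k\le\sigma_k^2/c_0.\tag{14}$$
It therefore suffices to prove that $p_k\to0$.

Let Assumption 1 hold, and let $\pi>0$ be small. By Eq (14), any iteration with $p_j<\pi$ has a long direction and $\alpha_j<1$, so it does not increase $\Phi$. By Lemma 2(c), each $k$ with $p_k\ge\pi$ then satisfies $R_{k+\tilde m+1}\le R_k-\delta\pi$. There are only finitely many such $k$, so $p_k\to0$.

Now let $F$ be strictly convex. Suppose that $p_{l(k)-j}\to0$, as is true for $j=1$. Then Eq (14) gives $\lambda_{l(k)-j}\to0$. Strict monotonicity of $\nabla F$ and compactness of $\Omega$ force $s_{l(k)-j-1}\to0$. Since $\sigma_i\le\max_\Omega\|\nabla F\|+\mu\sqrt n$, we get $p_{l(k)-j-1}\to0$. Induction and Eq (7) finish the proof. ♯

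For analytic losses we need to compare the curvature on an accepted step with that on a rejected one. The following Remez-type estimate comes from the classical Bautin ideal argument; compare [16].

**Lemma 5.** Let $\psi(\xi,v)$ be real-analytic near $(\bar\xi,0)$, with $v$ scalar. There is $c_1>0$ such that, for all $\xi$ near $\bar\xi$ and all small $s>0$,
$$\frac1s\int_0^s|\psi(\xi,v)|\,dv\ge c_1\max_{0\le v\le s/\rho}|\psi(\xi,v)|.$$

**Proof.** Expand $\psi=\sum_j\psi_j(\xi)v^j$. The ring of analytic germs at $\bar\xi$ is Noetherian, so all $\psi_j$ lie in the ideal generated by some $\psi_0,\dots,\psi_N$. Write
$$\psi=\sum_{j\le N}\psi_j(\xi)v^j+v^{N+1}T(\xi,v).$$
Let $I$ be the ideal generated by $\psi_0,\dots,\psi_N$ among the germs at $(\bar\xi,0)$. Then $T\in I+(v^q)$ for every $q$, so $T\in I$ by Krull's intersection theorem. Thus $|T|=O(\max_{j\le N}|\psi_j(\xi)|)$ near $(\bar\xi,0)$.

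Put $M=\max_{j\le N}|\psi_j(\xi)|s^j$, with $s\le1$. On $[0,s/\rho]$, the remainder $v^{N+1}T$ is $O(s)M$, and the polynomial part has modulus at most $(N+1)\rho^{-N}M$. By equivalence of norms on polynomials of degree at most $N$, the mean modulus of the polynomial part on $[0,s]$ is at least a fixed positive multiple of $M$. The claim follows. ♯

**Theorem 2.** Let $F$ be bounded below with locally Lipschitz gradient, and run the unsafeguarded algorithm with $\tilde\alpha=1$. Suppose that Assumption 1 holds or that $F$ is strictly convex. Suppose also that either

(i) Assumption 2 holds, or

(ii) $F$ is convex and real-analytic.

Then $\liminf r(X_k)=0$, so $\{X_k\}$ has a stationary limit point.

**Proof.** Otherwise Lemma 4 applies, and $D_k$ is long for all large $k$. In case (i), Eq (12) gives $\Lambda_{k+1}\ge\lambda_*$ for these $k$, contradicting $\Lambda_k\to0$.

Consider case (ii). Since $\Lambda_k\to0$, infinitely many $k$ satisfy $\Lambda_{k+1}\le\Lambda_k$. Pass to a subsequence of them with $(X_k,U_k,s_k)\to(\bar X,\bar U,\bar s)$.

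Suppose that $\bar s>0$. Since $\lambda_{k+1}\to0$, the nondecreasing analytic function $v\mapsto\langle\nabla F(\bar X+v\bar U),\bar U\rangle$ is constant on $[0,\bar s]$, and hence on $\mathbb R$. By Eq (12), its value is at most $-\mu/2$. This is impossible because $F$ is bounded below.

Thus $\bar s=0$. Apply Lemma 5 to $\psi(\xi,v)=\langle\nabla^2F(X+vU)U,U\rangle\ge0$, where $\xi=(X,U)$. For large $k$ in the subsequence, Taylor's formula and Eq (4) give
$$\Lambda_{k+1}\ge\frac1{s_k}\int_0^{s_k}\psi(X_k,U_k,v)\,dv\ge\frac{2c_1\rho^2E_k(s_k/\rho)}{s_k^2}>\frac{2c_1\theta\sigma_k}{s_k}\ge\frac{2c_1\theta}{\alpha_k}\Lambda_k.$$
As $\alpha_k\to0$, this contradicts $\Lambda_{k+1}\le\Lambda_k$. ♯

**Theorem 3.** Let $F$ be convex and bounded below, with locally Lipschitz gradient. Run the unsafeguarded algorithm with $\tilde\alpha=1$ under Assumptions 1 and 2. Put
$$d=\max\{6B,\sqrt{2e_0/\lambda_*}\},\qquad C=\max\{2e_0,\ Ld^2/\theta\}.$$
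Then for every $K\ge1$,
$$\min_{k\le K}\Phi(X_k)-\Phi^*\le\frac{21(\tilde m+2)C}{\delta K}.\tag{15}$$

**Proof.** Call iteration $k$ *bad* if $D_k$ is long, $\alpha_k<1$ and $\Lambda_k<\lambda_*$, and *good* otherwise. A bad iteration does not increase $\Phi$, by Assumption 1. It is followed by a good one, by Eq (12) and Assumption 2.

Let $X^*$ be a minimizer. Convexity of $F$ and Eq (5) give
$$\Phi^*\ge\Phi(X_k)+\Delta_k-\Lambda_k\langle D_k,X^*-X_k-D_k\rangle.$$
Therefore
$$e_k\le-\Delta_k+2B\Lambda_k\|D_k\|\le\sigma_k(\|D_k\|+2B).\tag{16}$$

Let $k$ be good. If $\alpha_k=1$ or $D_k$ is not long, then $\|D_k\|\le4B$, so $\sigma_k\ge e_k/(6B)$. Otherwise $\|D_k\|\le\sigma_k/\lambda_*$, so $\sigma_k\ge\min\{\sqrt{\lambda_*e_k/2},\,e_k/(4B)\}$. Since $e_k\le e_0$, both cases give $\sigma_k\ge e_k/d$.

Next, $p_k\ge e_k^2/C$. For $\alpha_k<1$ this follows from Eq (11). For $\alpha_k=1$, Eq (16) gives $e_k\le p_k+2B\sqrt{Lp_k}$, whence
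$$p_k\ge\min\{e_k/2,\ e_k^2/(16LB^2)\}\ge e_k^2/C.$$
If $e_{k+1}\le2e_k$, we obtain $p_k\ge e_{k+1}^2/(4C)$. If $e_{k+1}>2e_k$, then Eq (6) gives $e_{k+1}\le Ls_k^2$, and so $p_k=\sigma_ks_k\ge e_k\sqrt{e_{k+1}/C}$.

Let $\epsilon$ be the right side of Eq (15), and suppose that $e_k>\epsilon$ for all $k\le K$. Every good $k\le K$ then has $p_k\ge\chi(e_{k+1})$, where
$$\chi(u)=\min\{u^2/(4C),\ \epsilon\sqrt{u/C}\}$$
is increasing. One of any two consecutive iterations is good. Hence Lemma 2(c) gives, for $u>0$ and $k+\tilde m+2\le K$,
$$R_{k+\tilde m+2}\le\max\{\Phi^*+u,\ R_k-\delta\chi(u)\}.$$
For $u<e_0$, the number of iterations needed to reduce $R_k-\Phi^*$ from at most $2u$ to at most $u$ is thus bounded by
$$(\tilde m+2)\Big\lceil\frac{u}{\delta\chi(u)}\Big\rceil\le\frac{2(\tilde m+2)}\delta\Big(\frac{4C}u+\frac{\sqrt{Cu}}\epsilon\Big).$$
Sum this over $u=2^i\epsilon<e_0$, $i\ge0$. Since $e_0\le C/2$, the total is at most $2(9+\sqrt2)(\tilde m+2)C/(\delta\epsilon)<K$. Hence $e_K\le R_K-\Phi^*\le\epsilon$, a contradiction. ♯

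**Remark 3.** For the multi-task loss $F(X)=\frac12\|\mathcal AX-b\|^2$, with $\mathcal A$ linear, one can take $L=\max\{\|\mathcal A\|^2,\Lambda_0\}$ and $\lambda_*=\mu^2/(8\Phi(X_0))$. Then $d\le6\Phi(X_0)/\mu$, with no rank condition on $\mathcal A$.

## 4 Counterexamples

In this section $t=1$, $\mu=\tilde\alpha=1$ and $\Lambda_{(\min)}=0$. Both examples have $\Lambda_k=\lambda_k>0$ for all $k\ge1$, so the treatment of nonpositive coefficients plays no role.

### 4.1 Convergence to a nonoptimal point

We use the following extension theorem [17, Theorem 2.4]. Suppose that a family of points $X_k$, values $h_k$ and vectors $q_k$ satisfies
$$H_{ik}:=h_i-h_k-\langle q_k,X_i-X_k\rangle\ge\tfrac12\|q_i-q_k\|^2\quad\text{for all }i,k.\tag{17}$$
Then some convex function $h$ on the whole space, with $1$-Lipschitz gradient, has $h(X_k)=h_k$ and $\nabla h(X_k)=q_k$.

**Theorem 4.** Let $\delta,\rho\in(0,1)$, $\tilde m\ge0$ and $\Lambda_{(\max)}\in(0,\infty]$ be arbitrary, with $\mu=\tilde\alpha=1$ and $\Lambda_{(\min)}=0$. There are a coercive convex $F$ on $\mathbb R^3$ with Lipschitz gradient, and starting data $X_0,\Lambda_0$, such that $X_k$ converges to a nonstationary point for every admissible choice of $m(k)$.

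**Proof.** *The trajectory.* For large $J$, let $\varepsilon_j=\rho^{\lceil J(3/2)^j\rceil}$. In this proof, $o(\cdot)$ refers to $J\to\infty$ and is uniform in all indices. A positive quantity has *order* $\gamma$ if it equals $\varepsilon_j^{\gamma+o(1)}$. Thus $\varepsilon_{j+1}$ has order $3/2$, while constants and fixed powers of $2^j$ have order $0$. A quantity of higher order is negligible against one of lower order. Define
$$\alpha_{2j}=\varepsilon_j^2,\quad\alpha_{2j+1}=\varepsilon_j,\quad\beta_{2j}=\varepsilon_j^{12},\quad\beta_{2j+1}=2\varepsilon_j^{12},\quad\Lambda_k=2^k\alpha_k\beta_k.$$
For large $J$, all $\Lambda_k$ are below $\Lambda_{(\max)}$. Let $v_k=(2,1)$ for even $k$ and $v_k=(1,2)$ for odd $k$. Define $X_k=(x_k,z_k)\in\mathbb R^2\times\mathbb R$ by
$$X_0=(1,1,1),\qquad S_k=(2^{-k}v_k,\,-\alpha_kz_k).$$
Then $X_k\to(\bar x,\bar z)$ with $\bar z\ge1/2$.

*The loss.* Put $\gamma_k=\Lambda_{k+1}\|S_k\|^2$ and $q_k=(-\beta_kv_k,\eta_k)$. Here $\eta_k$ and $h_k$ are the sequences tending to zero with
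$$\eta_k-\eta_{k+1}=\frac{2^{-k}(4\beta_{k+1}-5\beta_k)+\gamma_k}{\alpha_kz_k},\qquad h_k-h_{k+1}=2^{2-k}\beta_{k+1}+\alpha_kz_k\eta_{k+1}+\frac{\gamma_k}2.$$
These equations are equivalent to
$$\langle q_{k+1}-q_k,S_k\rangle=\gamma_k,\qquad H_{k,k+1}=H_{k+1,k}=\gamma_k/2.\tag{18}$$
In the series defining $\eta_k$ and $h_k$, the first difference dominates. We get $\eta_{2j}>0>\eta_{2j+1}$, $h_k>0$, and the following orders.

| $k$ | $\lvert\eta_k\rvert$ and $\lVert q_k\rVert$ | $h_k$ | $\gamma_k$ |
|---|---|---|---|
| $2j$ | 10 | 12 | 13 |
| $2j+1$ | 11 | 16 | 21 |
| $2j+2$ | 15 | 18 | 19.5 |
| $2j+3$ | 16.5 | 24 | 31.5 |

In particular, $h_k$ and $\|q_k\|$ decrease. So Eq (17) follows from $H_{ik}\ge2\|q_{\min\{i,k\}}\|^2$ for $i\ne k$. The right side has order $20$ if $\min\{i,k\}=2j$, and order $22$ if $\min\{i,k\}=2j+1$. There are three cases.

- If $|i-k|=1$, then $H_{ik}$ has order $13$ or $21$, respectively.
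- If $k\ge i+2$, then $H_{ik}\ge h_i-h_{i+2}-O(\|q_{i+2}\|)\ge h_i/2$, which has order $12$ or $16$.
- If $i\ge k+2$, then
$$H_{ik}=H_{k+1,k}+h_i-h_{k+1}-\langle q_k,X_i-X_{k+1}\rangle\ge2^{1-k}\beta_k-h_{k+1}+\eta_k(z_{k+1}-z_i).$$
The last term is positive for even $k$. For odd $k$, its modulus is at most $|\eta_k|\sum_{l>k}\alpha_l$, which has order $12.5$. Thus $H_{ik}\ge2^{-k}\beta_k$, which has order $12$.

Hence Eq (17) holds. Let $h$ be the resulting extension, and let $\mathcal K$ be the closed convex hull of $\{x_k\}$. Define
$$F(X)=h(X)-\langle(1,1,0),X\rangle+\operatorname{dist}^2(X,\mathcal K\times[0,1]).$$
This function is convex and coercive, has Lipschitz gradient, and satisfies $\nabla F(X_k)=q_k-(1,1,0)$.

*The run.* By Eq (18), the spectral coefficients along the trajectory are the prescribed $\Lambda_k$. Since $|\Lambda_kz_k-\eta_k|\le1$, soft-thresholding gives
$$D_k=(\beta_kv_k/\Lambda_k,\,-z_k)=S_k/\alpha_k.$$
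The regularizer is affine on $[X_k,X_k+D_k]$. Therefore $p_k=\alpha_kz_k-\langle q_k,S_k\rangle=(1+o(1))\alpha_kz_k$, and
$$\Phi(X_{k+1})=\Phi(X_k)-p_k+\gamma_k/2\le\Phi(X_k)-\delta p_k.$$
So $\alpha_k$, which is a power of $\rho$, satisfies Eq (3).

It remains to reject the trials $\tau\alpha_k\le1$ with $\tau\ge1/\rho$. Summing the steps gives $\bar x-x_i=\frac232^{-i}(5,4)$ for even $i$, and $\bar x-x_i=\frac232^{-i}(4,5)$ for odd $i$. For even $k$, the affine function $\langle(5,-4),x-\bar x\rangle$ is nonpositive on $\mathcal K$ and equals $6(\tau-1)2^{-k}$ at $x_k+\tau2^{-k}v_k$. For odd $k$, the same is true with $(-4,5)$. Using convexity of $h$ and $(\tau-1)^2\ge(1-\rho)^2\tau$, we obtain
$$\Phi(X_k+\tau S_k)\ge\Phi(X_k)+\tau\Big(\frac{36}{41}(1-\rho)^24^{-k}-p_k\Big).$$
Both $p_k$ and $R_k-\Phi(X_k)\le\sum_{i=\max\{0,k-\tilde m\}}^{k-1}p_i$ are $o(4^{-k})$. Hence the trial value exceeds $R_k$, and the trial is rejected.

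The algorithm therefore follows the prescribed trajectory. Its limit has positive entries, and $\nabla\Phi(\bar x,\bar z)=(0,0,1)\ne0$. ♯

### 4.2 Failure without the clearing rule

**Theorem 5.** Let $\delta\in(0,1/2)$, $\rho\in(0,1)$, $\tilde m\ge2$, $m(k)=\min\{k,\tilde m\}$ and $\mu=\tilde\alpha=1$. There are a convex $F$ on $\mathbb R^2$, bounded below, with Lipschitz gradient and satisfying Assumption 2, and starting data $X_0,\Lambda_0$, such that the unsafeguarded algorithm has no stationary limit point.

**Proof.** We take
$$F(x,z)=\phi(x)-x+\frac1{2N}(4x-z)_+^2.$$
The function $\phi$ will be strongly convex with Lipschitz derivative, equal to $x^2/2$ for $x\ge2$, and bounded by $4$ in modulus on $[1,2]$. Remark 2 then gives Assumption 2. On the nonnegative quadrant, $\Phi=\phi(x)+z+(4x-z)_+^2/(2N)$.

Let $\beta_j=\beta_0(\rho/8)^j$. We fix $N$ large and then $\beta_0$ small. Constants in $O(\cdot)$ are independent of $N$ and $j$. The relation $\asymp$ means comparability with positive constants that may depend on $N$ and $\rho$, but not on $j$ or $\beta_0$.

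We construct $X_k=(x_k,z_k)$ in cycles of three steps, prescribing $\phi'$ along the way. At $k=3j$ we maintain
$$x_k\ge2,\qquad|z_k-2N|\le N,\qquad\Phi(X_k)=N^2/2+\sqrt{\beta_j}.\tag{19}$$
These conditions imply
$$x_k=N+O(1),\qquad w_k:=\frac{4x_k-z_k}N\in[\tfrac12,4],\qquad P_k:=\partial_x\Phi(X_k)=x_k+4w_k.$$
We also maintain $x_k-P_k/\Lambda_k\in[1,3/2]$. Initially, take $z_0=2N$, choose $x_0$ by Eq (19), and choose $\Lambda_0$ so that $x_0-P_0/\Lambda_0=1$.

*First step.* We have $\Lambda_k=1+O(1/N)$, and the unit trial point is
$$X_{k+1}=X_k+(-P_k,\,w_k-1)/\Lambda_k.$$
Its value is $O(N)$, while $-\Delta_k=N^2+O(N)$ and $R_k\ge N^2/2$. It is accepted because $\delta<1/2$. Prescribe $\phi'(x_{k+1})=-\beta_j$. Both $S_k$ and $Y_k$ equal $(-N,0)+O(1)$, so $\Lambda_{k+1}=1+O(1/N)$.

*Second step.* The hinge term is now inactive, and $D_{k+1}=(\beta_j,-1)/\Lambda_{k+1}$. Put $X_{k+2}=X_{k+1}+D_{k+1}$. Prescribe $\phi'(x_{k+2})=-b_j$, where $b_j\in[\rho\beta_j/4,\beta_j/2]$ is chosen below. The value falls by at least $1/\Lambda_{k+1}$, and $-\Delta_{k+1}=(1+\beta_j^2)/\Lambda_{k+1}$, so the step is accepted. Moreover,
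$$\Lambda_{k+2}=\frac{\Lambda_{k+1}\beta_j(\beta_j-b_j)}{1+\beta_j^2},\qquad z_{k+2}-2N=\Big(1-\frac1N\Big)(z_k-2N)+O(1/N).$$
In particular, $|z_{k+2}-2N|\le N-1/2$.

*Third step.* Since $\Lambda_{k+2}z_{k+2}\le1$, we have $D_{k+2}=(\xi(b_j),-z_{k+2})$, where
$$\xi(b)=\frac{1+\beta_j^2}{\Lambda_{k+1}\beta_j}\cdot\frac b{\beta_j-b}.$$
Let $\alpha$ be the power of $\rho$ with $\alpha\xi(\beta_j/2)\in[N,N/\rho)$. Then $\alpha\asymp\beta_j$ and $\alpha\xi(\rho\beta_j/4)\in[\rho N/4,N/3]$. By the intermediate value theorem, we can choose $b_j$ so that $X_{k+3}=X_{k+2}+\alpha D_{k+2}$ has value $N^2/2+\sqrt{\beta_{j+1}}$. This restores Eq (19).

The trial $\alpha$ satisfies Eq (3), because $R_{k+2}\ge\Phi(X_k)$ and $-\alpha\Delta_{k+2}\asymp\beta_j$, whereas $\Phi(X_k)-\Phi(X_{k+3})\ge\sqrt{\beta_j}/2$. Every larger trial has $x\ge N/\rho-O(1)$. Its value thus exceeds $\Phi(X_0)$, and it is rejected.

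*Closing the cycle.* Put $u=x_{k+3}-x_{k+2}$, $\zeta=\alpha z_{k+2}$, $P=P_{k+3}$ and $w=w_{k+3}$. Then $S_{k+2}=(u,-\zeta)$ and $Y_{k+2}=(P+b_j,-w)$. Since $\zeta\asymp b_j\asymp\beta_j$,
$$\Big(x_{k+3}-\frac P{\Lambda_{k+3}}\Big)-x_{k+2}=\frac{u^2b_j+u\zeta w-P\zeta^2}{u(P+b_j)+\zeta w}\asymp\beta_j.$$
Thus the nodes $1=x_1<x_2<x_4<x_5<\cdots$ have gaps $\asymp\beta_j$ in cycle $j$. For small $\beta_0$ they remain in $[1,3/2]$, which completes the induction.

The prescribed derivatives $-\beta_0<-b_0<-\beta_1<\cdots$ also have gaps $\asymp\beta_j$. Interpolate them linearly, and set $\phi'(\bar x)=0$ at the limit $\bar x$ of the nodes. Continue linearly to $\phi'(2)=2$, and with slope one to the left of $1$. Then $\phi'$ is increasing and bi-Lipschitz, and $\phi$ has all the required properties.

All iterates lie in a compact subset of the open positive quadrant. Each has either $\partial_x\Phi=N+O(1)$ or $\partial_z\Phi=1$, so no limit point is stationary. ♯

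## 5 Conclusions

The two safeguards of NSGL21 play different roles. The upper one can be removed for every continuously differentiable loss that is bounded below, and all limit points remain stationary. The lower one cannot be removed in general, even for convex losses with Lipschitz gradient and a monotone search. With unit initial trial step and the clearing rule, neither is needed to obtain a stationary limit point for convex analytic losses that are bounded below. In the same setting, least squares, logistic and squared hinge losses admit an $O(1/k)$ bound for the best value.

Theorems 2 and 3 concern a subsequence and the best iterate; they do not assert convergence of the whole sequence. We also leave open whether the clearing rule is needed for rank-deficient least squares, since the loss in Theorem 5 is not quadratic.
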